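# On the Optimality of TD-Learning on Markov Reward Processes with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract— Amiri and Magnússon proved that Temporal Difference (TD) learning converges when the rewards of a Markov Reward Process (MRP) are modulated by a hidden Markov chain that is independent of the observable state. We ask whether anything is lost by ignoring this chain when nothing is known about it, not even its number of states. We determine the exact local asymptotic minimax risk of estimating the TD limit from one trajectory. It is given by a limit of explicit least-squares problems, and a single algorithm attains it on every instance without modeling the hidden state. The matching lower bound holds at every instance with a positive hidden transition matrix, and arbitrarily close to every other instance. When all observable transitions are possible, TD is optimal if and only if the rest of the trajectory, past and future, does not change the conditional mean of the current reward. For any transition graph, TD is suboptimal whenever the hidden transition matrix is nonsingular and the hidden state affects the reward. It can lose a factor proportional to the number of observable states, even when its errors are martingale differences.**

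## I. Introduction

Policy evaluation is a basic step in reinforcement learning, and TD learning is its standard tool. When the state is fully observed, the statistical limits of the problem are well understood. The work in [1] identifies the local minimax risk under a generative model. For a single Markov trajectory, [2] proves that averaged linear stochastic approximation, including TD, is locally minimax optimal among nearby Markov chains, and [3] gives nearly minimax rates for asynchronous TD.

Amiri and Magnússon [4] introduced MRPs whose rewards also depend on a hidden Markov chain that evolves independently of the observable one. They proved that TD on the observable states converges and identified its limit. Their later work [5] considers convergence in switching decision processes. Since the observable states carry no information about the hidden ones, it seems reasonable to treat the hidden chain as noise, as TD does. We ask whether this is the best one can do.

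The closest statistical results do not settle the question. Likelihood theory for hidden Markov models [6] fixes the number of hidden states. The minimax results in [7] allow hidden states, but concern rates of off-policy evaluation. Variance reduction by removing exogenous rewards [8] requires the exogenous variables to be observed, and the control variates in [9] are built for fully observed processes.

The model of [4] can also be read as a time-series experiment without carryover [10]: each time has one potential reward per observable state, and only one of them is seen. For independent units, efficient estimation from such data is classical [11], [12], and [13] adjusts each unit using the outcomes of the others. The effect of autocorrelation on particular designs and estimators is studied in [14]. We know of no exact efficiency bound for one trajectory with an unknown form of hidden dependence.

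Our contribution is such a bound, an algorithm that attains it, and a description of when TD attains it. Independence is the source of the improvement. The law of a set of rewards does not depend on the observable states at other times, and this supplies control variates that are valid for every hidden chain. We prove that they account for all possible gains. Within a fixed window, our construction is the projection of [11], [12]. The main step is to show that these finite problems determine the information in a single dependent trajectory.

Section II gives the background and Section III introduces window rules. Section IV states the algorithm and the results, which are proved in Sections V–VII. Section VIII solves two families of examples, and Section IX concludes.

### A. Notation

Vectors and matrices are bold and sets are calligraphic. We write $\mathbf e(o)$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. For a sequence $(X_k)$, we write $X_{1:m}=(X_1,\dots,X_m)$ and $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$. If $\mathbf F$ is a centered function of finitely many terms of a stationary process and $\mathbf F_k$ is its shift by $k$, its long-run covariance is
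$$\mathrm{Lr}(\mathbf F)=\sum_{k\in\mathbb Z}\mathbf E[\mathbf F_0\mathbf F_k^{\mathrm T}].$$

## II. Preliminaries

### A. Markov Reward Processes with Hidden States

Fix a set $\mathcal O$ of $d\ge2$ observable states, an irreducible aperiodic transition graph on $\mathcal O$, a finite set $\mathcal R\subset\mathbb R$ of reward values, and $\gamma\in[0,1)$. These are known to the learner. A *model* $M$ consists of the following unknown objects:

- a transition matrix $\mathbf P_{\mathrm O}$ that is positive exactly on the edges of the graph;
- an irreducible aperiodic transition matrix $\mathbf P_{\mathrm H}$ on a finite set $\mathcal H$ of any size;
- a reward matrix $\mathbf R\in\mathcal R^{\mathcal O\times\mathcal H}$ and an initial distribution.

The chains $O_k$ and $H_k$ make independent transitions, and their invariant distributions are $\boldsymbol\pi_{\mathrm O}$ and $\boldsymbol\pi_{\mathrm H}$. Let $\mathbf Y_k=\mathbf R(\cdot,H_k)$. The learner sees $O_k$ and $R_k=\mathbf Y_k(O_k)$ for $k=1,\dots,n$. The target is the limit of TD learning found in [4],
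$$\mathbf v=\mathbf G\bar{\mathbf r},\qquad \mathbf G=(\mathbf I-\gamma\mathbf P_{\mathrm O})^{-1},\qquad \bar{\mathbf r}=\mathbf R\boldsymbol\pi_{\mathrm H}.$$
The scaled risk of an estimator $\tilde{\mathbf v}_n$ is
$$\mathrm{Risk}_n(\tilde{\mathbf v}_n,M)=n\,\mathbf E_M\big[(\tilde{\mathbf v}_n-\mathbf v)(\tilde{\mathbf v}_n-\mathbf v)^{\mathrm T}\big].$$
Expectations without a subscript refer to the two-sided stationary process, and $O$ denotes its entire observable path.

### B. Nearby Models

Let $\mathcal M_\tau$ contain the models in which the nonzero entries of $\mathbf P_{\mathrm O}$ are at least $1/\tau$ and $\max_h\|\mathbf P_{\mathrm H}^\tau(h,\cdot)-\boldsymbol\pi_{\mathrm H}\|_{\mathrm{TV}}\le1/4$. Every model belongs to some $\mathcal M_\tau$. We write $M_n\to M$ if all the models lie in one $\mathcal M_\tau$ and, for each $m$, the stationary law of the window $(O_{1:m},R_{1:m})$ converges to its law under $M$.

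On $\mathcal M_\tau$ the joint chain mixes at a uniform geometric rate. This has the following standard consequences.

**Proposition 1:** There are $C<\infty$ and $\beta<1$ such that the following hold throughout $\mathcal M_\tau$.

a) In stationarity, square-integrable functions of $(O_j,H_j)_{j\le0}$ and of $(O_j,H_j)_{j\ge k}$ have correlation at most $C\beta^k$.

b) Let $f$ be a function of a window of length $m$, with $|f|\le1$ and $\mathbf Ef=0$. Its sum $T_n$ over $n$ consecutive windows satisfies
$$|\mathbf E_MT_n^2-n\,\mathrm{Lr}(f)|\le Cm^2,\qquad \mathbf E_MT_n^4\le Cm^2n^2.$$

Part a) is Ibragimov's inequality between maximal correlation and uniform mixing [15]. The first bound in b) follows by summing covariances. The second follows from Hoeffding's inequality [16] for the chain of windows, whose mixing time is $O(m)$.

We also use the van Trees inequality [17] with a squared cosine prior.

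**Proposition 2:** Consider positive probability mass functions on a finite set that are continuously differentiable in $t\in[-b,b]$, with Fisher information at most $I$. If $\theta(t)$ is continuously differentiable and $\theta'\ge a>0$, every estimator satisfies
$$\max_t\mathbf E_t(\hat\theta-\theta(t))^2\ge \frac{a^2}{I+10/b^2}.$$

### C. Temporal Difference (TD) Learning

Batch TD solves the Bellman equation with the empirical transition matrix and the empirical mean reward of each state. Its error is driven by
$$\boldsymbol\zeta_k=\frac{\gamma\,\mathbf e(O_k)}{\boldsymbol\pi_{\mathrm O}(O_k)}\big(\mathbf v(O_{k+1})-(\mathbf P_{\mathrm O}\mathbf v)(O_k)\big),\qquad
\boldsymbol\phi_k=\frac{\mathbf e(O_k)}{\boldsymbol\pi_{\mathrm O}(O_k)}\big(R_k-\bar{\mathbf r}(O_k)\big).$$
Put $\boldsymbol\Lambda_{\mathrm O}=\mathbf E[\boldsymbol\zeta_0\boldsymbol\zeta_0^{\mathrm T}]$ and $\boldsymbol\Lambda_{\mathrm{TD}}=\mathrm{Lr}(\boldsymbol\phi_0)$. By the linearization in Section V-B, the risk of batch TD tends to
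$$\boldsymbol\Sigma_{\mathrm{TD}}=\mathbf G(\boldsymbol\Lambda_{\mathrm O}+\boldsymbol\Lambda_{\mathrm{TD}})\mathbf G^{\mathrm T}.$$
This is also the covariance in the central limit theorem for the Polyak–Ruppert average of the TD iterates [18].

## III. Window Rules

Let $\mathcal P_m$ be the set of paths $\omega=(\omega_1,\dots,\omega_m)$ in the graph, and let $\mu(\omega)$ be the stationary probability of $\omega$. A *table* is a sequence $y=(\mathbf y_1,\dots,\mathbf y_m)$ of vectors in $\mathcal R^{\mathcal O}$. The rewards it produces along $\omega$ are $y[\omega]=(\mathbf y_k(\omega_k))_{k\le m}$.

An *$m$-rule* is a function $\mathbf g:\mathcal P_m\times\mathcal R^m\to\mathbb R^d$ such that
$$\sum_{\omega\in\mathcal P_m}\mathbf g(\omega,y[\omega])=\sum_{k=1}^m\mathbf y_k\qquad\text{for every table }y.\tag{1}$$
These linear constraints do not involve the model. Let $p(\omega,r)$ be the stationary window law of any model. By independence, $p(\cdot|\omega)$ is the law of $\mathbf Y_{1:m}[\omega]$. Taking expectations in (1) gives
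$$\bar{\mathbf r}=\frac1m\sum_{\omega,r}\mathbf g(\omega,r)\,p(r|\omega).\tag{2}$$
Each rule therefore yields an estimator of $\bar{\mathbf r}$. Its fluctuations are described by
$$\mathbf F^{\mathbf g}=\frac{\mathbf g(O_{1:m},R_{1:m})-\mathbf E[\mathbf g(O_{1:m},R_{1:m})\,|\,O_{1:m}]}{\mu(O_{1:m})},$$
which satisfies $\mathbf E[\mathbf F^{\mathbf g}|O]=0$. Define
$$\mathbf V(\mathbf g)=\mathrm{Cov}(\mathbf F^{\mathbf g})=\sum_\omega\frac{\mathrm{Cov}_{r\sim p(\cdot|\omega)}\,\mathbf g(\omega,r)}{\mu(\omega)},\qquad \boldsymbol\Lambda(\mathbf g)=\mathrm{Lr}(\mathbf F^{\mathbf g}/m).\tag{3}$$

TD corresponds to the rule
$$\mathbf g^{\mathrm{TD}}(\omega,r)=\mu(\omega)\sum_{k=1}^m\frac{\mathbf e(\omega_k)r_k}{\boldsymbol\pi_{\mathrm O}(\omega_k)},$$
whose fluctuation is $\sum_{k\le m}\boldsymbol\phi_k$. Every other rule is obtained by adding to each coordinate an element of
$$\mathcal N_m=\Big\{z:\mathcal P_m\times\mathcal R^m\to\mathbb R\ \Big|\ \sum_\omega z(\omega,y[\omega])=0\text{ for all }y\Big\}.$$
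Hence the minimum
$$\mathbf W_m=\min_{m\text{-rules }\mathbf g}\mathbf V(\mathbf g)$$
exists in the semidefinite order. It is the residual covariance of $\sum_{k\le m}\boldsymbol\phi_k$ after linear regression on the control variates $F^z$, $z\in\mathcal N_m$. It depends only on the law of the observed data.

## IV. Algorithm and Main Results

Choose window lengths $m=m_n\ge2$ with $m_n\to\infty$ and $m_n=o(\log n)$. The algorithm has three steps.

1. Compute the empirical law $\hat p$ of the overlapping windows of length $m$. Estimate $\hat{\mathbf P}_{\mathrm O}$ from their first transitions. If some path in $\mathcal P_m$ has not occurred, output zero.
2. With $\hat{\mathbf V}$ defined by (3) under $\hat p$, find the $m$-rule $\hat{\mathbf g}$ minimizing
$$\mathrm{tr}\,\hat{\mathbf V}(\mathbf g)+m^{-2}|\mathcal R|^{-m}\sum_{\omega,r}\|\mathbf g(\omega,r)\|_2^2.\tag{4}$$
3. Compute $\hat{\mathbf r}$ from (2) using $\hat{\mathbf g}$ and $\hat p$, and clip its entries to $[\min\mathcal R-1,\max\mathcal R+1]$. Output $\hat{\mathbf v}_n=(\mathbf I-\gamma\hat{\mathbf P}_{\mathrm O})^{-1}\hat{\mathbf r}$.

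The algorithm makes one pass over the data and solves a least-squares problem of size $n^{o(1)}$. It uses neither $|\mathcal H|$ nor $\tau$.

**Theorem 1:** For every model $M$, the limit $\boldsymbol\Lambda_*=\lim_m\mathbf W_m/m$ exists. Let
$$\boldsymbol\Sigma_*=\mathbf G(\boldsymbol\Lambda_{\mathrm O}+\boldsymbol\Lambda_*)\mathbf G^{\mathrm T}.$$
Then $\boldsymbol\Sigma_*\preceq\boldsymbol\Sigma_{\mathrm{TD}}$ and $\mathrm{Risk}_n(\hat{\mathbf v}_n,M)\to\boldsymbol\Sigma_*$. Moreover, for every $M_n\to M$ and $\mathbf u\in\mathbb R^d$,
$$\limsup_n\ \mathbf u^{\mathrm T}\mathrm{Risk}_n(\hat{\mathbf v}_n,M_n)\mathbf u\le\mathbf u^{\mathrm T}\boldsymbol\Sigma_*\mathbf u.$$

**Theorem 2:**

a) Suppose all entries of $\mathbf P_{\mathrm H}$ are positive. For every sequence of estimators $\tilde{\mathbf v}_n$, every $\mathbf u$ and every $\varepsilon>0$, there are models $M_n\to M$ such that
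$$\liminf_n\ \mathbf u^{\mathrm T}\mathrm{Risk}_n(\tilde{\mathbf v}_n,M_n)\mathbf u\ge\mathbf u^{\mathrm T}\boldsymbol\Sigma_*\mathbf u-\varepsilon.$$
Each window law of $M_n$ is within $O(n^{-1/2})$ of that of $M$. Furthermore, $\mathbf W_m/m=\boldsymbol\Lambda_*+O(\log m/m)$.

b) For an arbitrary model $M$, let $M^\eta$ have the positive hidden matrix $(1-\eta)\mathbf P_{\mathrm H}+\eta\mathbf 1\boldsymbol\pi_{\mathrm H}^{\mathrm T}$. Then $\boldsymbol\Sigma_*(M^\eta)\to\boldsymbol\Sigma_*(M)$ as $\eta\downarrow0$.

Thus $\boldsymbol\Sigma_*$ is the exact local minimax risk when $\mathbf P_{\mathrm H}$ is positive. At any other model, no estimator improves on it by a fixed margin throughout a neighborhood. The models $M_n$ have more hidden states than $M$, so the lower bound concerns learners who are not told $|\mathcal H|$.

**Theorem 3:**

a) Suppose all entries of $\mathbf P_{\mathrm O}$ are positive. Then $\boldsymbol\Sigma_{\mathrm{TD}}=\boldsymbol\Sigma_*$ if and only if
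$$\mathbf E[R_0\,|\,O,(R_k)_{k\ne0}]=\bar{\mathbf r}(O_0)\quad\text{almost surely}.\tag{5}$$

b) For any transition graph, if $\mathbf P_{\mathrm H}$ is nonsingular and some row of $\mathbf R$ is nonconstant, then $\boldsymbol\Sigma_{\mathrm{TD}}\ne\boldsymbol\Sigma_*$.

For instance, the channel simulated in [4] has $\det\mathbf P_{\mathrm H}=0.1$, so TD is suboptimal there. Section VIII shows that the future rewards cannot be omitted from (5).

## V. Proof of Theorem 1

Constants in this section are uniform over $\mathcal M_\tau$.

### A. Existence of the Limit

A function $\mathbf g(\omega',r')$ of a subwindow can be *extended* to a longer window $(\omega,r)$ as
$$\frac{\mu(\omega)}{\mu(\omega')}\,\mathbf g(\omega',r').$$
Extension changes neither the sum on the left of (1) nor the fluctuation $\mathbf F^{\mathbf g}$.

**Lemma 1:**

a) Every $m$-rule satisfies $\boldsymbol\Lambda(\mathbf g)\preceq\big(1+C\log(2m)/m\big)\mathbf V(\mathbf g)/m$.

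b) For each $j$-rule $\mathbf g$ there is a constant $C_{\mathbf g}$ such that, for all $m\ge j$, some $m$-rule $\mathbf g'$ satisfies
$$\|\mathbf g'(\omega,r)\|\le C_{\mathbf g}m\mu(\omega),\qquad \|\mathbf V(\mathbf g')-m\boldsymbol\Lambda(\mathbf g)\|\le C_{\mathbf g}\sqrt m.$$

*Proof:* a) Fix a vector $\mathbf c$. Divide the shifts of $\mathbf c^{\mathrm T}\mathbf F^{\mathbf g}$ into residue classes modulo $m+\ell$. By Proposition 1, some $\ell=O(\log 2m)$ makes the absolute correlations of one term with the others in its class sum to at most $1/m$. By the triangle inequality in $L^2$, the sum of $N(m+\ell)$ consecutive shifts has variance at most
$$(m+\ell)^2N(1+1/m)\,\mathbf c^{\mathrm T}\mathbf V(\mathbf g)\mathbf c.$$
Divide by $N(m+\ell)m^2$ and let $N\to\infty$.

b) Add the extensions of $\mathbf g/j$ from all $m-j+1$ subwindows. In (1), this gives $\mathbf y_k$ weight one except at fewer than $2j$ positions near the ends. Supply the missing weights with extensions of the one-step rule $(o,r)\mapsto\mathbf e(o)r$. The resulting rule satisfies the first bound. Its fluctuation is a sum of $m-j+1$ shifts of $\mathbf F^{\mathbf g}/j$ plus a bounded term, so Proposition 1 gives the second. ∎

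Parts b) and a) give, respectively,
$$\limsup_m\frac{\mathbf c^{\mathrm T}\mathbf W_m\mathbf c}{m}\le\inf_{\mathbf g}\mathbf c^{\mathrm T}\boldsymbol\Lambda(\mathbf g)\mathbf c\le\liminf_m\frac{\mathbf c^{\mathrm T}\mathbf W_m\mathbf c}{m},$$
where the infimum is over rules of all lengths. By polarization $\boldsymbol\Lambda_*$ exists, and
$$\mathbf c^{\mathrm T}\boldsymbol\Lambda_*\mathbf c=\inf_{\mathbf g}\mathbf c^{\mathrm T}\boldsymbol\Lambda(\mathbf g)\mathbf c.\tag{6}$$
Taking the TD rule shows that $\boldsymbol\Lambda_*\preceq\boldsymbol\Lambda_{\mathrm{TD}}$.

### B. Linearization

Here $K$ denotes a quantity of the form $e^{Cm}$ that may change between occurrences. Thus $K=n^{o(1)}$ and $\min_\omega\mu(\omega)\ge1/K$.

Consider window laws within distance $1/K$ of $p$. The quadratic form (4) has coefficients that are bounded by $K$ and $K$-Lipschitz in the law. It is $1/K$-strongly convex, and the fixed affine space (1) contains a point of norm at most $K$. Its minimizer is therefore bounded by $K$ and $K$-Lipschitz in the law. Let $\mathbf g_p$ be the minimizer at $p$.

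Suppose $\|\hat p-p\|\le1/K$. Since (2) holds for every rule, including $\hat{\mathbf g}$, before clipping we have
$$\hat{\mathbf r}-\bar{\mathbf r}=\frac1m\sum_{\omega,r}\hat{\mathbf g}(\omega,r)\big(\hat p(r|\omega)-p(r|\omega)\big)
=\frac1m\sum_{\omega,r}\hat p(\omega,r)\mathbf F^{\mathbf g_p}(\omega,r)+O(K\|\hat p-p\|^2).$$
Clipping is inactive in this neighborhood. Similarly, $\gamma(\hat{\mathbf P}_{\mathrm O}-\mathbf P_{\mathrm O})\mathbf v$ is the empirical mean of $\boldsymbol\zeta_k$ up to the same error. Substitute both expansions into
$$\hat{\mathbf v}_n-\mathbf v=(\mathbf I-\gamma\hat{\mathbf P}_{\mathrm O})^{-1}\big(\hat{\mathbf r}-\bar{\mathbf r}+\gamma(\hat{\mathbf P}_{\mathrm O}-\mathbf P_{\mathrm O})\mathbf v\big).$$
With $N=n-m+1$, we obtain
$$\hat{\mathbf v}_n-\mathbf v=\frac{\mathbf G}{N}\sum_{k=0}^{N-1}\big(\boldsymbol\zeta_{k+1}+\mathbf F^{\mathbf g_p}_k/m\big)+O(K\|\hat p-p\|^2).$$
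This also holds when $\|\hat p-p\|>1/K$, after enlarging $K$, because the estimator and the linear term are bounded by $K$.

Proposition 1 gives $\mathbf E_M\|\hat p-p\|^4\le K/n^2$. The $\boldsymbol\zeta_k$ are martingale differences and functions of $O$, so in stationarity they are uncorrelated with every $\mathbf F^{\mathbf g_p}_j$. Applying Proposition 1 to the linear term yields
$$\mathrm{Risk}_n(\hat{\mathbf v}_n,M)=\mathbf G\big(\boldsymbol\Lambda_{\mathrm O}+\boldsymbol\Lambda(\mathbf g_p)\big)\mathbf G^{\mathrm T}+O(Kn^{-1/2}).\tag{7}$$
The same calculation with the one-step rule gives $\boldsymbol\Sigma_{\mathrm{TD}}$ for batch TD.

### C. Attainment

The objective (4) applies one scalar quadratic form to each coordinate. Every coordinate of $\mathbf g_p$ is orthogonal to $\mathcal N_m$ for this form, and hence so is $\mathbf c^{\mathrm T}\mathbf g_p$. Thus $\mathbf c^{\mathrm T}\mathbf g_p$ minimizes the form on $\mathbf c^{\mathrm T}\mathbf g^{\mathrm{TD}}+\mathcal N_m$.

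Fix a rule $\mathbf g$ and compare with the rule $\mathbf g'$ of Lemma 1, whose penalty in (4) is $O(1)$. Both parts of the lemma together give
$$\mathbf c^{\mathrm T}\boldsymbol\Lambda(\mathbf g_p)\mathbf c\le\mathbf c^{\mathrm T}\boldsymbol\Lambda(\mathbf g)\mathbf c+o(1),$$
uniformly over $\mathcal M_\tau$ and bounded $\mathbf c$.

If $M_n\to M$, then $\mathbf G$ and $\boldsymbol\Lambda_{\mathrm O}$ converge. So does $\boldsymbol\Lambda(\mathbf g)$, by dominated convergence of its covariance series. Take $\mathbf c=\mathbf G^{\mathrm T}\mathbf u$, use (7), and minimize over $\mathbf g$. This proves the upper bound along $M_n$. For the constant sequence, (6) also gives $\boldsymbol\Lambda(\mathbf g_p)\succeq\boldsymbol\Lambda_*$, so the risk converges to $\boldsymbol\Sigma_*$. ∎

## VI. Proof of Theorem 2

Fix $\mathbf u$, and put $\mathbf c=\mathbf G^{\mathrm T}\mathbf u$, $\lambda=\mathbf c^{\mathrm T}\boldsymbol\Lambda_*\mathbf c$ and $w_m=\mathbf c^{\mathrm T}\mathbf W_m\mathbf c$. A *scalar rule* is a real function $f$ satisfying (1) with right side $\mathbf c^{\mathrm T}\sum_k\mathbf y_k$. For a law $\nu$ on tables, let
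$$w(\nu)=\min_{f}\sum_\omega\frac{\mathrm{Var}_{y\sim\nu}f(\omega,y[\omega])}{\mu(\omega)},\tag{8}$$
where the minimum is over scalar rules. For the law of $\mathbf Y_{1:m}$, this is $w_m$.

We will use the Cauchy–Schwarz inequality in the form
$$\frac{\mathrm{Var}\big(\sum_\omega X_\omega\big)}{\mu(\omega')}\le\sum_\omega\frac{\mathrm{Var}X_\omega}{\mu(\omega)},\tag{9}$$
where $\omega$ ranges over the paths extending $\omega'$.

### A. Revealing the Boundary of a Block

Assume that $\mathbf P_{\mathrm H}$ is positive. Let $\nu^m_{ab}$ be the law of $\mathbf Y_{1:m}$ given $H_0=a$ and $H_{m+1}=b$. Define
$$q_m(a,b)=\boldsymbol\pi_{\mathrm H}(a)\mathbf P_{\mathrm H}^{m+1}(a,b),\qquad L_m=\sum_{a,b}q_m(a,b)\,w(\nu^m_{ab}).$$
The law of total variance gives $L_m\le w_m$. Conditioning on hidden boundary states parallels Birch's bounds for the entropy rate [19]. Here the rule may depend on the revealed states throughout the block, so we must exclude a saving of order $m$.

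**Lemma 2:** Let $\delta=\min_{h,h'}\mathbf P_{\mathrm H}(h,h')/\boldsymbol\pi_{\mathrm H}(h')\in(0,1]$. Then
$$L_{m+2}\ge(1-\delta^2)L_m+\delta^2w_{m+2}.\tag{10}$$
Consequently $L_m/m\to\lambda$.

*Proof:* Index the longer block by $0,\dots,m+1$. Let $f_{ab}$ be optimal given $(H_{-1},H_{m+2})=(a,b)$, and let $\bar f_{ab}(\omega)$ be its conditional mean along $\omega$. Define
$$Q_{ab}(h,h')=\sum_\omega\frac{\mathbf E\big[(f_{ab}(\omega,\mathbf Y_{0:m+1}[\omega])-\bar f_{ab}(\omega))^2\,\big|\,H_0=h,H_{m+1}=h'\big]}{\mu(\omega)}.$$

First, we claim that $Q_{ab}(h,h')\ge w(\nu^m_{hh'})$. Fix the two end vectors of the table at $\mathbf R(\cdot,h)$ and $\mathbf R(\cdot,h')$. For each inner path $\omega'$, sum $f_{ab}$ over its extensions and subtract $\mu(\omega')\mathbf c^{\mathrm T}(\mathbf R(\cdot,h)+\mathbf R(\cdot,h'))$. This produces a scalar rule of length $m$. By (9), its cost under $\nu^m_{hh'}$ is at most $Q_{ab}(h,h')$, which proves the claim.

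Second, for every $a,b$,
$$\sum_{h,h'}q_m(h,h')Q_{ab}(h,h')\ge w_{m+2}.$$
Indeed, the left side is the stationary cost of $f_{ab}$, with variances replaced by second moments about other constants.

By the Markov property,
$$L_{m+2}-L_m=\sum_{a,h,h',b}\boldsymbol\pi_{\mathrm H}(a)\mathbf P_{\mathrm H}(a,h)\mathbf P_{\mathrm H}^{m+1}(h,h')\mathbf P_{\mathrm H}(h',b)\big[Q_{ab}(h,h')-w(\nu^m_{hh'})\big].$$
Each bracket is nonnegative, and its coefficient is at least $\delta^2\boldsymbol\pi_{\mathrm H}(a)\boldsymbol\pi_{\mathrm H}(b)q_m(h,h')$. Therefore $L_{m+2}-L_m\ge\delta^2(w_{m+2}-L_m)$, which is (10).

Finally, $x=\liminf_mL_m/m$ is finite and satisfies $x\ge(1-\delta^2)x+\delta^2\lambda$. Thus $x\ge\lambda$, and $L_m\le w_m$ gives the limit. ∎

### B. A Least Favorable Perturbation

**Lemma 3:** Let $\nu$ be a law on tables, and let $\nu_\omega$ be its image under $y\mapsto y[\omega]$. There is a signed measure $\Delta$ on tables, of total mass zero, whose images $\Delta_\omega$ vanish wherever $\nu_\omega$ does, and such that
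$$\sum_y\Delta(y)\,\mathbf c^{\mathrm T}\sum_k\mathbf y_k=w(\nu),\qquad
\sum_\omega\mu(\omega)\sum_{r:\nu_\omega(r)>0}\frac{\Delta_\omega(r)^2}{\nu_\omega(r)}=w(\nu).\tag{11}$$

*Proof:* Let $f$ attain (8), with means $\bar f(\omega)$, and set
$$\alpha(\omega,r)=\nu_\omega(r)\big(f(\omega,r)-\bar f(\omega)\big)/\mu(\omega).$$
Optimality says that $\alpha$ is orthogonal to $\mathcal N_m$ in the Euclidean inner product. This space is the kernel of the map $(Tz)(y)=\sum_\omega z(\omega,y[\omega])$. Hence $\alpha=T^*\Delta$ for some $\Delta$, that is, $\Delta_\omega(r)=\alpha(\omega,r)$. Summing over $r$ shows that $\Delta$ has mass zero. The first identity is $\langle\Delta,Tf\rangle=\langle\alpha,f\rangle=w(\nu)$, and the second follows by substitution. ∎

Fix $m$, and let $\Delta_{ab}$ be given by Lemma 3 for $\nu^m_{ab}$. Divide time into cycles of independent lengths, each equal to $m+1$ or $m+2$ with probability $1/2$. The last $m$ steps of a cycle form its *block*, and the others are *plain*.

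Run a stationary copy of the original hidden chain, independent of the cycles. At plain steps use its reward vector. On a block bordered by hidden states $a$ and $b$, draw the table independently from
$$(1-s)\nu^m_{ab}+s\,\mathrm{Unif}+t\Delta_{ab},$$
where $\mathrm{Unif}$ is uniform on all tables. For a sufficiently small constant $b_0>0$, this is a strictly positive probability law whenever $0<s<1$ and $|t|\le b_0s$.

Independently, run a stationary observable chain with transition probabilities $\mathbf P_{\mathrm O}(o,o')(1+t\xi(o,o'))$, where
$$\xi(o,o')=\frac{\gamma\,\mathbf c(o)}{\boldsymbol\pi_{\mathrm O}(o)}\big(\mathbf v(o')-(\mathbf P_{\mathrm O}\mathbf v)(o)\big).$$

For small $s$ this defines a model $M_{s,t}$. To see this, let the *skeleton* record the current cycle's length, the position within it, its plain hidden states, and the first hidden state of the next cycle. The skeleton is a finite Markov chain whose law does not depend on $s,t$. It is irreducible because $\mathbf P_{\mathrm H}$ is positive, and aperiodic because the cycle lengths are coprime.

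Take the skeleton together with the current table as the new hidden state. Two copies whose skeletons have met can be coupled to agree from the next cycle onward. Hence all $M_{s,t}$ with small $s$ lie in one $\mathcal M_\tau$. At $s=t=0$ the construction reproduces the stationary observed process of $M$, so each window law is within $O(s)$ of that of $M$.

### C. The Information Bound

Set $s=A/\sqrt n$ for a constant $A$, and put
$$J=\mathbf c^{\mathrm T}\boldsymbol\Lambda_{\mathrm O}\mathbf c+\frac{L_m}{m+3/2}.$$
All estimates below are uniform in $|t|\le b_0s$.

The mean reward vector is the expected sum over a cycle divided by $m+3/2$. By (11), its derivative in $t$, multiplied by $\mathbf c^{\mathrm T}$, is $L_m/(m+3/2)$. The choice of $\xi$ gives $\gamma\mathbf c^{\mathrm T}(\partial_t\mathbf P_{\mathrm O})\mathbf v=\mathbf c^{\mathrm T}\boldsymbol\Lambda_{\mathrm O}\mathbf c$. Differentiating the Bellman equation therefore yields
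$$\partial_t\,\mathbf u^{\mathrm T}\mathbf v(M_{s,t})=J+o(1).$$

Give the learner the skeleton and the observations through the end of the cycle containing time $n$. The likelihood has one factor for the skeleton, one for the observable path, and one conditional factor for the rewards of each block. The scores of these factors are orthogonal.

- The skeleton contributes no Fisher information.
- The observable path contributes $n(\mathbf E\,\xi(O_0,O_1)^2+o(1))=n(\mathbf c^{\mathrm T}\boldsymbol\Lambda_{\mathrm O}\mathbf c+o(1))$.
- The boundary of a block has law $q_m$, and its observable path is independent of the boundary with law $(1+o(1))\mu$. Its conditional reward probabilities are at least $1-s$ times their original values. By (11), it contributes at most $(1+o(1))L_m$.

The expected number of blocks is $n/(m+3/2)+O(1)$, so the total information is at most $n(J+o(1))$. Proposition 2 provides $t_n$ such that $M_n=M_{A/\sqrt n,t_n}$ satisfies
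$$\liminf_n\ \mathbf u^{\mathrm T}\mathrm{Risk}_n(\tilde{\mathbf v}_n,M_n)\mathbf u\ge\frac{J^2}{J+10/(b_0A)^2}.\tag{12}$$
The case $J=0$ is trivial. By Lemma 2, $J\to\mathbf u^{\mathrm T}\boldsymbol\Sigma_*\mathbf u$ as $m\to\infty$. Choosing first $m$ and then $A$ large proves the lower bound.

For the rate of convergence, apply (12) to $\hat{\mathbf v}_n$, compare with Theorem 1, and let $A\to\infty$. This gives $L_m\le(m+3/2)\lambda$. Lemma 1 and (6) give $w_m\ge m\lambda-O(\log m)$. By (10), the deficit $D_m=m\lambda-L_m$ then satisfies
$$-\tfrac32\lambda\le D_{m+2}\le(1-\delta^2)D_m+O(\log m).$$
Thus $D_m=O(\log m)$. Using (10) again,
$$w_{m+2}\le L_m+\delta^{-2}(L_{m+2}-L_m)=m\lambda+O(\log m).$$
Since $\mathbf G$ is invertible, $\mathbf c$ is arbitrary. This completes part a).

### D. Hidden Matrices with Zeros

We have $M^\eta\to M$. For each fixed rule, $\boldsymbol\Lambda(\mathbf g)$ converges, so (6) gives $\limsup_{\eta\downarrow0}\lambda(M^\eta)\le\lambda$.

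For the converse, the hidden chain of $M^\eta$ restarts from $\boldsymbol\pi_{\mathrm H}$ with probability $\eta$ at each step. Given the restart times, a window splits into independent stationary segments of the original chain, with lengths $N_i$. For any scalar rule $f$, the conditional variance of $f(\omega,\mathbf Y_{1:m}[\omega])$ is at least the sum of the variances of its conditional expectations given the individual segments.

For segment $i$, average $f$ over the tables of the other segments and sum over the paths extending a given segment path $\omega'$. After subtracting $\mu(\omega')(m-N_i)\mathbf c^{\mathrm T}\bar{\mathbf r}$, we obtain a scalar rule of length $N_i$. By (9),
$$w_m(M^\eta)\ge\mathbf E\sum_iw_{N_i}(M).$$
For each $\varepsilon>0$ there is $C_\varepsilon$ such that $w_j(M)\ge j(\lambda-\varepsilon)-C_\varepsilon$ for all $j$. The expected number of segments is at most $1+\eta m$. Hence $\lambda(M^\eta)\ge\lambda-\varepsilon-C_\varepsilon\eta$. The matrices $\mathbf G$ and $\boldsymbol\Lambda_{\mathrm O}$ do not depend on $\eta$, so part b) follows. ∎

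## VII. Proof of Theorem 3

### A. A Test for Optimality

Let $\mathcal Z$ consist of all shifts of the control variates $F^z$, for $z\in\mathcal N_m$ and $m\ge1$. By extension to a common window, $\mathcal Z$ is a linear space. Shifting individual summands does not change a long-run covariance, so (6) becomes
$$\mathbf c^{\mathrm T}\boldsymbol\Lambda_*\mathbf c=\inf_{Z\in\mathcal Z}\mathrm{Lr}(\mathbf c^{\mathrm T}\boldsymbol\phi_0+Z).\tag{13}$$

**Lemma 4:** Suppose the coordinates of $\boldsymbol\chi_0-\boldsymbol\phi_0$ lie in $\mathcal Z$. Then $\mathrm{Lr}(\boldsymbol\chi_0)=\boldsymbol\Lambda_*$ if and only if, for every finite $\mathcal S\subset\mathbb Z$ and every function $\psi$,
$$\mathbf B=\sum_{k\in\mathbb Z}\mathbf E[\boldsymbol\chi_k\,\psi(R_{\mathcal S})\,|\,O]$$
depends only on $O_{\mathcal S}$.

*Proof:* We first show that $\mathcal N_m$ is spanned by the functions
$$z(\omega,r)=\big(1\{\omega=\omega^1\}-1\{\omega=\omega^2\}\big)\psi(r_{\mathcal S}),\qquad\omega^1_{\mathcal S}=\omega^2_{\mathcal S}.\tag{14}$$
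These clearly belong to $\mathcal N_m$. Conversely, fix $r^\circ\in\mathcal R$ and expand each $z(\omega,\cdot)$ in the basis $\prod_{k\in\mathcal S}1\{r_k=x_k\}$, with all $x_k\ne r^\circ$. Substituting $r=y[\omega]$ gives the functions $\prod_{k\in\mathcal S}1\{\mathbf y_k(\omega_k)=x_k\}$. These are linearly independent for distinct triples $(\mathcal S,x,\omega_{\mathcal S})$. So $z\in\mathcal N_m$ exactly when each coefficient sums to zero over every class of paths agreeing on $\mathcal S$. This proves the spanning claim.

Since $\mathbf E[\boldsymbol\chi_k|O]=0$ and the hidden chain mixes geometrically, the series for $\mathbf B$ converges uniformly. It thus defines a continuous function of the two-sided observable path.

By (13), $\boldsymbol\chi_0$ is optimal if and only if $\sum_k\mathbf E[\boldsymbol\chi_kZ]=0$ for all $Z\in\mathcal Z$. For the control variate of (14), this sum equals
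$$\mathbf E[\mathbf B\,|\,O_{1:m}=\omega^1]-\mathbf E[\mathbf B\,|\,O_{1:m}=\omega^2].$$
Hence optimality says that, for every window containing $\mathcal S$, the conditional mean of $\mathbf B$ given the observable states in that window depends only on $O_{\mathcal S}$. Letting the window increase to $\mathbb Z$ proves the lemma. By continuity, the conclusion holds on every path of the graph. ∎

For TD we take $\boldsymbol\chi=\boldsymbol\phi$. On a two-sided path $\omega$,
$$\mathbf B(\omega)=\sum_k\frac{\mathbf e(\omega_k)}{\boldsymbol\pi_{\mathrm O}(\omega_k)}\kappa_k(\omega_k),\qquad
\kappa_k(o)=\mathrm{Cov}\Big(\mathbf Y_k(o),\psi\big((\mathbf Y_j(\omega_j))_{j\in\mathcal S}\big)\Big).\tag{15}$$

### B. Part a)

Suppose TD is optimal, and take $k\notin\mathcal S$. Since the graph is complete, we may change $\omega_k$ from $o$ to any $o'\ne o$ without changing $\mathbf B$. The vectors $\mathbf e(o)$ and $\mathbf e(o')$ are linearly independent, so $\kappa_k(o)=0$. Vanishing of these covariances for all $\mathcal S$, $\omega_{\mathcal S}$, $\psi$, $o$ and $k\notin\mathcal S$ is equivalent to (5).

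Conversely, under (5) only the terms $k\in\mathcal S$ remain in (15). They depend only on $\omega_{\mathcal S}$, so TD is optimal.

### C. Part b)

Suppose TD is optimal, and let row $o$ of $\mathbf R$ be nonconstant. Take $\mathcal S=\{0\}$, $\omega_0=o$ and $\psi(r)=r$, and write $\kappa_k=\mathrm{Cov}(\mathbf Y_k(o),\mathbf Y_0(o))$. By (15), $\sum_k1\{\omega_k=o\}\kappa_k$ is the same on all paths with $\omega_0=o$.

The graph is irreducible and aperiodic with $d\ge2$, so it has first-return loops at $o$ of two different lengths $i$ and $j$. For every large $k$, some path visits $o$ at times $0$ and $k$. Continue it with the two loops in either order, and make the two paths agree elsewhere. Comparing them gives $\kappa_{k+i}=\kappa_{k+j}$. Thus $\kappa_k$ is eventually periodic. Since it tends to zero, it is eventually zero.

By the Cayley–Hamilton theorem, $(\kappa_k)_{k\ge0}$ satisfies the linear recurrence given by the characteristic polynomial of $\mathbf P_{\mathrm H}$. Its constant term is nonzero, so the recurrence can be run backward to give $\kappa_0=0$. This contradicts $\mathrm{Var}\,\mathbf Y_0(o)>0$. ∎

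## VIII. Examples

Let $\mathbf D_{\mathrm O}=\texttt{Diag}(\boldsymbol\pi_{\mathrm O})$. We use the following way to recognize control variates. If a window function $Z$ satisfies $\mathbf E[Z|O]=0$ and $\sum_\omega\mu(\omega)Z(\omega,y[\omega])=0$ for every table, then $Z\in\mathcal Z$. Indeed, $Z=F^z$ for $z=\mu Z$.

### A. Example I: A Symmetric Two-State Channel

Let $\mathcal H=\{-1,1\}$ and $\mathbf P_{\mathrm H}(h,h)=(1+\rho)/2$ with $|\rho|<1$. Let $\mathbf R(o,h)=\bar{\mathbf r}(o)+\boldsymbol\sigma(o)h$ with all $\boldsymbol\sigma(o)\ne0$. The observable chain is arbitrary. Put $\mathbf S=\texttt{Diag}(\boldsymbol\sigma)$ and
$$\mathbf J=(1+\rho^2)\mathbf D_{\mathrm O}-\rho(\mathbf D_{\mathrm O}\mathbf P_{\mathrm O}+\mathbf P_{\mathrm O}^{\mathrm T}\mathbf D_{\mathrm O})\succeq(1-|\rho|)^2\mathbf D_{\mathrm O}.$$

**Proposition 3:** In this model, $\boldsymbol\Lambda_*=(1-\rho^2)\mathbf S\mathbf J^{-1}\mathbf S$.

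*Proof:* Let $\mathbf b_k=(1+\rho^2)\mathbf e(O_k)-\rho\mathbf e(O_{k-1})-\rho\mathbf e(O_{k+1})$ and $\boldsymbol\chi_k=\mathbf S\mathbf J^{-1}\mathbf b_kH_k$. Here $H_k$ is written as the observed quantity $(R_k-\bar{\mathbf r}(O_k))/\boldsymbol\sigma(O_k)$. Since $\mathbf E[\mathbf b_k|O_k]=\mathbf J\mathbf e(O_k)/\boldsymbol\pi_{\mathrm O}(O_k)$, the coordinates of $\boldsymbol\chi_0-\boldsymbol\phi_0$ lie in $\mathcal Z$.

Shifting summands replaces $\boldsymbol\chi_k$ by $\mathbf S\mathbf J^{-1}\mathbf e(O_k)X_k$, where $X_k=(1+\rho^2)H_k-\rho H_{k-1}-\rho H_{k+1}$. We have $\mathbf E[X_k|(H_j)_{j\ne k}]=0$. Thus only $k\in\mathcal S$ contributes in Lemma 4, and $\boldsymbol\chi_0$ is optimal.

Finally, $\mathbf EX_0^2=(1-\rho^2)(1+\rho^2)$ and $\mathbf EX_0X_1=-\rho(1-\rho^2)$, while covariances at longer lags vanish. Hence $\mathrm{Lr}(\mathbf e(O_0)X_0)=(1-\rho^2)\mathbf J$. ∎

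This is the covariance of generalized least squares with autoregressive errors [20]. Theorem 2 shows that, for this channel, no nonlinear estimator has smaller local minimax risk.

### B. Example II: Rewards That Distinguish the Hidden States

Suppose the $O_k$ are independent and each row of $\mathbf R$ has distinct entries. Put $\tilde{\mathbf Y}_k=\mathbf Y_k-\bar{\mathbf r}$ and $\boldsymbol\Gamma=\mathrm{Lr}(\tilde{\mathbf Y}_0)$.

**Proposition 4:** In this model,
$$\begin{aligned}
\boldsymbol\Lambda_{\mathrm{TD}}&=\boldsymbol\Gamma+(\mathbf D_{\mathrm O}^{-1}-\mathbf 1\mathbf 1^{\mathrm T})\circ\mathrm{Cov}(\mathbf Y_0),\\
\boldsymbol\Lambda_*&=\boldsymbol\Gamma+(\mathbf D_{\mathrm O}^{-1}-\mathbf 1\mathbf 1^{\mathrm T})\circ\mathbf E\,\mathrm{Cov}(\mathbf Y_0\,|\,H_{-1},H_1).
\end{aligned}$$

*Proof:* The vectors $\mathbf a_k=\mathbf e(O_k)/\boldsymbol\pi_{\mathrm O}(O_k)-\mathbf 1$ are centered and independent of each other and of the hidden chain. Their covariance is $\mathbf D_{\mathrm O}^{-1}-\mathbf 1\mathbf 1^{\mathrm T}$. The identity $\boldsymbol\phi_k=\tilde{\mathbf Y}_k+\mathbf a_k\circ\tilde{\mathbf Y}_k$ gives the first formula.

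The vector $\hat{\mathbf Y}_k=\mathbf E[\tilde{\mathbf Y}_k|H_{k-1},H_{k+1}]$ is a function of the observations at times $k\pm1$. Extend it arbitrarily to observations of probability zero. Averaging over $O_k$ shows that the coordinates of $\mathbf a_k\circ\hat{\mathbf Y}_k$ lie in $\mathcal Z$. Take
$$\boldsymbol\chi_k=\tilde{\mathbf Y}_k+\mathbf a_k\circ(\tilde{\mathbf Y}_k-\hat{\mathbf Y}_k).$$
In Lemma 4, the second summand contributes zero for $k\notin\mathcal S$, by the Markov property. All remaining contributions depend only on $O_{\mathcal S}$. Thus $\boldsymbol\chi_0$ is optimal, and its long-run covariance is the second formula. ∎

For a concrete case, let $O_k$ be uniform on $d$ states. Let $H_k=(U_{k-1},U_k)$, where the $U_k$ are independent and uniform on $\{1,2,3\}$. In every observable state, let the reward be entry $(U_{k-1},U_k)$ of the centered magic square
$$\begin{pmatrix}-3&2&1\\4&0&-4\\-1&-2&3\end{pmatrix}.$$

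The hidden chain mixes exactly in two steps, and $\mathbf v=0$. The rows sum to zero, so the TD errors at $\mathbf v$ are martingale differences. The columns also sum to zero, so neither the past alone nor the future alone changes the conditional mean of a reward. Together, however, they determine it. Proposition 4 gives $\boldsymbol\Lambda_{\mathrm{TD}}=\frac{20}3d\,\mathbf I$ and $\boldsymbol\Lambda_*=\frac{20}3\mathbf 1\mathbf 1^{\mathrm T}$. Therefore, at every state,
$$\frac{\boldsymbol\Sigma_{\mathrm{TD}}(o,o)}{\boldsymbol\Sigma_*(o,o)}=1+(d-1)(1-\gamma)^2.$$

If the rewards were instead independent with the same marginal law, they would have the same means and autocovariances, and TD would be optimal by Theorem 3. Second-order statistics therefore do not determine whether TD is optimal.

## IX. Conclusion

An independent hidden chain can be exploited without being modeled. We identified the best locally uniform accuracy for estimating the TD limit of [4], attained it with one algorithm, and showed that TD reaches it only in exceptional cases.

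The results are asymptotic and assume finitely many reward values and a known transition graph. The algorithm's constants grow exponentially with the window length. When $\mathbf P_{\mathrm H}$ has zeros, we proved the lower bound through nearby positive matrices, and we do not know whether it always holds in $n^{-1/2}$-neighborhoods of the model itself.
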